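\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Unicast communication with fidelity criteria without random codes: exact list sizes and distortions over arbitrarily varying media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separation theorems of Agarwal, Mitter and Sahai \cite{AMS} assume random codes. This paper determines, in three parts, what replaces them when users have only private coins. The media considered are finite, memoryless and arbitrarily varying, with no cost constraints and with the state sequence fixed in advance. Relaying and interaction are allowed.

Part I treats a known medium. The least list size with which one user can deliver messages to another is given a single-letter description. When bandwidth expansion is allowed, this one number also determines the infimum of the attainable distortions for every i.i.d.\ source.

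Part II treats a black box, known only to deliver independent i.i.d.\ sources within given distortions. Each guaranteed link has an integer multiplicity. The rates of \cite{AMS} survive with lists, and the list size is the size of the largest set which carries a system of nested partitions obeying the multiplicities. If each distortion avoids a countable set of values, a single medium shows that no pair of users can do with shorter lists at any positive rate. This gives the exact distortion threshold for layering a new source between any two users.

Part III shows that this list size is a shortest-path quantity when the multiplicities are powers of one integer, and is NP-hard to compute when they are $2$ and $3$.
\end{abstract}

\section{Part I: a known medium}

\subsection{Introduction to, and contribution of Part I}

It is proved in \cite{AMS} that a compound medium which delivers independent i.i.d.\ sources within given distortions also carries bits at all rates below the corresponding rate-distortion functions. Random codes, that is, shared randomness, are assumed. By \cite{AKM}, the assumption cannot be dropped for the set of all channels which meet a distortion guarantee. It is conjectured in \cite{AMS} that it can be dropped for a compact set of channels, and the same is asked about media. An earlier paper \cite{ASM} suggests that, without shared randomness, layering may be governed by invariants other than the rate-distortion function.

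These questions are taken up here for arbitrarily varying media. A channel going back to \cite{BBT} shows what is at stake. The input $x$ and the state $\sigma$ are bits, and the output is the set $\{x,\sigma\}$. Let a uniform binary source be sent uncoded, and let the receiver pick a random element of each output. Every Hamming distortion above $1/4$ is then attained, uniformly over state sequences. Yet no positive rate is achievable without shared randomness, since the state sequence can be a second codeword. This set of channels is compact under convergence at each block-length. So the conjecture fails in this topology; none is specified in \cite{AMS}. The task is to measure the failure.

For point-to-point arbitrarily varying channels, positivity of capacity is decided by symmetrizability \cite{Ericson,CN}. The least list size is found in \cite{BNP,Hughes}, and under cost constraints in \cite{ZJB}. Lists for multiple-access channels are treated in \cite{Nitinawarat,Cai}. Partial conditions for positive rates in relay channels and networks are in \cite{PS,KK}. Lossy transmission over non-symmetrizable channels is studied in \cite{VK}, and separation is shown to fail in a worst-case combinatorial model in \cite{KMP}.

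Part I finds the least list size and the least distortion for every medium and every pair of users. The lower bounds combine symmetrization with a device from distributed computing: running a protocol on a larger system made of copies of the users \cite{FLM}. The upper bounds use a greedy conditioning step of the kind used in wringing \cite{AhlswedeMAC}. Sending a key ahead of the data is the idea of \cite{Ahlswede}.

\subsection{Notation and definitions for Part I}

Write $[n]=\{1,\ldots,n\}$. All alphabets are finite. Distance between distributions is total variation distance.

The users are the elements of $[N]$. User $v$ has input alphabet $\mathcal I_v$ and output alphabet $\mathcal O_v$. A \emph{medium} is a family of kernels $W_\sigma(o|\iota)$ from $\prod_v\mathcal I_v$ to $\prod_v\mathcal O_v$, indexed by a finite state set $\mathcal S$. It acts memorylessly according to a state sequence. The state sequence is unknown to the users and does not depend on messages, sources or coins.

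An \emph{architecture} uses the medium a fixed number of times. The \emph{view} of a user consists of its data (messages or sources), its private coins and its outputs so far. Its inputs and final decisions are functions of its view. No randomness is shared. Every requirement on error probability is to hold uniformly over state sequences.

Fix distinct users $s$ and $r$. A \emph{skeleton} with $\ell$ worlds consists of:
\begin{itemize}
\item a set $Z=A_1\cup\cdots\cup A_\ell$, each element of which is a copy of one user, such that each \emph{world} $A_w$ contains exactly one copy $z_w(v)$ of each user $v$;
\item sets $B_w\subseteq Z\setminus A_w$, $w\in[\ell]$.
\end{itemize}
It is required that $z_1(r)=\cdots=z_\ell(r)$ and that $z_1(s),\ldots,z_\ell(s)$ be distinct. A copy has the alphabets of its user. A \emph{cover} is a skeleton together with kernels $\Gamma(o_Z|\iota_Z)$ and $P_w(\sigma,o_{B_w}|\iota_{B_w})$ such that, for every $w$, the marginal of $\Gamma$ satisfies
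\begin{multline}\label{cover}
\Gamma(o_{A_w},o_{B_w}|\iota_Z)\\
=\sum_{\sigma}P_w(\sigma,o_{B_w}|\iota_{B_w})\,W_\sigma(o_{A_w}|\iota_{A_w}).
\end{multline}
In words, any world may be the real one, with the copies in $B_w$ simulated by whoever chooses the states. For a given skeleton, (\ref{cover}) is a linear feasibility problem. A cover with one world always exists. Define
\[
\Lambda(s,r)\triangleq\sup\{\ell:\text{there is a cover with $\ell$ worlds}\}.
\]

Let $X$ be an i.i.d.\ source on $\mathcal X$, with distortion function $d:\mathcal X\times\mathcal Y\to[0,\infty)$ and additive extension $d^k$. The source is \emph{delivered within $D$} by a sequence of architectures if $\Pr(d^k(X^k,Y^k)>kD)\to0$. With $X_1,X_2,\ldots$ independent copies of one source letter, define
\[
\rho(\ell)\triangleq E\min_{y}\frac1\ell\sum_{j=1}^{\ell}d(X_j,y),\qquad
\rho(\infty)\triangleq\min_yE\,d(X,y).
\]
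Averaging over subsets of $\ell-1$ indices shows that $\rho$ is non-decreasing. By the law of large numbers, $\rho(\ell)\to\rho(\infty)$. For the uniform binary source with Hamming distortion, the values are $0,\frac14,\frac14,\frac5{16},\frac5{16},\ldots$, the zero-rate list-decoding radii of \cite{Blinovsky}.

\subsection{The least list size and the least distortion}

\subsubsection{Theorems}

\begin{theorem}[Least list size]\label{list}
Let $L\ge1$. Let $s$ hold one of $M$ messages, and let $r$ output a list $\mathcal L$ of at most $L$ messages.

(a) If there is a cover with $L+1$ worlds, then every architecture has average error probability at least $\frac1{L+1}-\frac L{2M}$ under some state sequence.

(b) If there is no such cover, there is a constant $c$ with the following property. For all $M$ and $\epsilon>0$ there is an architecture, and for each state sequence a set $F$ of at most $c$ messages, such that for every transmitted message $m$,
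\begin{equation}\label{sealed}
\Pr\big(m\in\mathcal L\subseteq\{m\}\cup F\big)\ge1-\epsilon.
\end{equation}

Hence $\Lambda(s,r)$ is the least list size with which message sets of every size can be delivered with arbitrarily small error.
\end{theorem}

The second inclusion in (\ref{sealed}) says that false entries come from a bounded set which does not depend on the true message. This is what turns lists into distortions.

\begin{theorem}[Least distortion]\label{floor}
Let the i.i.d.\ $X$ source be available at $s$ and wanted at $r$. Write $\Lambda=\Lambda(s,r)$.

(a) If $D<\rho(\Lambda)$, the source cannot be delivered within $D$, however many uses of the medium are made.

(b) There is a finite $\kappa$, depending only on the medium and $|\mathcal X|$, such that the source can be delivered within every $D>\rho(\Lambda)$ with at most $\kappa$ uses per source letter.
\end{theorem}

\subsubsection{Proofs}

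To \emph{run an architecture on a cover}, give all copies independent data and coins, let each copy follow the program of its user, and produce the outputs by $\Gamma$.

\begin{lemma}\label{run}
In such a run, for each $w$:

(a) the views of $A_w$ are distributed as in a real run, under a random state sequence independent of the data and coins of $A_w$;

(b) the views of $B_w$ are independent of the data of $A_w$;

(c) the views of $A_w\cup B_w$ are independent of the data of the remaining copies.
\end{lemma}

\begin{IEEEproof}
Condition on all data and coins. By (\ref{cover}), the outputs of $A_w\cup B_w$ can be generated by drawing, at each time, first $(\sigma,o_{B_w})$ from $P_w$ and then $o_{A_w}$ from $W_\sigma$. No other copy enters this description, which gives (c). The first draws involve only $B_w$, so they can be made for all times in advance. This gives (a) and (b).
\end{IEEEproof}

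The next lemma is proved in Appendix \ref{appcentre}.

\begin{lemma}\label{centre}
(a) If $\ell$ is finite and $D<\rho(\ell)$, the probability that some $y^k$ is within $kD$ of each of $\ell$ independent source strings tends to $0$. If $D<\rho(\infty)$, then $\max_{y^k}\Pr(d^k(X^k,y^k)\le kD)\to0$.

(b) For finite $L$ and $\gamma>0$, there are maps $g_k$ from sets of at most $L$ strings to $\mathcal Y^k$, and $\eta_k\to0$, such that for every set $G\subseteq\mathcal X^k$ with $|G|\le L-1$,
\[
\Pr\Big(d^k\big(X^k,g_k(G\cup\{X^k\})\big)>k(\rho(L)+\gamma)\Big)\le\eta_k.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{list}]
For (a), run the architecture on the cover with uniform messages. The $L+1$ messages are distinct with probability at least $1-L(L+1)/(2M)$. In that event, the single copy of $r$ misses one of them. So some world has the stated error probability, and Lemma \ref{run}(a) gives the state sequence.

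The rest of the proof concerns (b).

\emph{Constants:} Given a skeleton and arbitrary kernels $\Gamma,P_w$, average the distance between the two sides of (\ref{cover}) over uniform $\iota_Z$. Call the maximum over $w$ the \emph{defect}. The defect is continuous on a compact set of kernels and vanishes exactly for covers. Up to renaming, finitely many skeletons have $2$ or $L+1$ worlds. So there is $\delta>0$ such that any of them which admits defect at most $2\delta$ is the skeleton of a cover. Put
\begin{gather*}
q=(L+1)N,\quad T=(L+1)^2N+2,\quad \beta=\max_v|\mathcal O_v|,\\
c_{T+1}=0,\qquad c_t=c_{t+1}+\big\lceil q\delta^{-2}\ln(|\mathcal S|\beta^{c_{t+1}})\big\rceil.
\end{gather*}
None of these depends on $M$ or $\epsilon$. Integers $K,J_1,\ldots,J_T$ will depend on both.

\emph{Encoding:} There are $T$ rounds. At the start of each round, every user draws a fresh uniform number from $[K]$. The round-$t$ \emph{label} of a user consists of its name, its numbers from rounds $1,\ldots,t$, its outputs from rounds $1,\ldots,t-1$, and the message if the user is $s$. Let $\mathcal H^t$ be the finite set of all possible round-$t$ labels of all users. A label $a\in\mathcal H^{t+1}$ contains a round-$t$ label $a^-$ and a round-$t$ output sequence $o[a]$.

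Let $\Phi_t$ be the set of all maps $\phi$ which assign to each label in $\mathcal H^t$ an input letter of its user. Round $t$ has one time slot for each $(\phi,j)\in\Phi_t\times[J_t]$. In that slot, a user with label $a$ sends $\phi(a)$.

Sequences indexed by the slots of a round are regarded as random variables, by choosing a slot uniformly. The variables $\phi(a)$, $a\in\mathcal H^t$, are then exactly independent and uniform. Write $\phi_G=(\phi(a))_{a\in G}$.

\emph{Labels known to a state sequence:} Fix a state sequence, and let $\sigma^t$ be its part in round $t$. Sets $F^t\subseteq\mathcal H^t$ are defined backwards from $F^{T+1}=\emptyset$. Given $F^{t+1}$, put
\[
\xi^t\triangleq\big(\sigma^t,(o[a])_{a\in F^{t+1}}\big).
\]
Start with $F^t=\{a^-:a\in F^{t+1}\}$. As long as some $G\subseteq\mathcal H^t$ with $|G|\le q$ has $I(\phi_G;\xi^t|\phi_{F^t})>\delta^2$ nats, add to $F^t$ the first such $G$ in a fixed order. Each step raises $I(\phi_{F^t};\xi^t)$ by more than $\delta^2$, and this quantity is at most $\ln(|\mathcal S|\beta^{c_{t+1}})$. Hence $|F^t|\le c_t$. At the end, by the independence of the $\phi(a)$,
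\begin{equation}\label{pin}
I(\phi_G;\xi^t,\phi_{F^t})\le\delta^2\quad\text{if }|G|\le q,\ G\cap F^t=\emptyset.
\end{equation}
Let $F$ be the set of messages occurring in labels in $F^1$, and let $c=c_1$.

\emph{Typicality:} An \emph{execution} is a choice of the message and of all numbers and outputs of all users. It is \emph{typical} for a state sequence if in every round $t$, with labels $a_1,\ldots,a_N$ and outputs $o$:
\begin{itemize}
\item[(T1)] no $a_v$ belongs to $F^t$;
\item[(T2)] the distribution of $(\phi,\xi^t,o)$ is within $\delta$ of the one obtained by keeping the distribution of $(\phi,\xi^t)$ and drawing $o$ from $W_{\sigma^t}(\cdot|\phi(a_1),\ldots,\phi(a_N))$.
\end{itemize}
Appendix \ref{apptypical} chooses $K,J_1,\ldots,J_T$ so that the actual execution is typical for the actual state sequence with probability at least $1-\epsilon$.

\emph{Decoding:} User $r$ lists the messages of all executions which agree with its view and are typical for some state sequence.

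\emph{From confusable executions to a cover:} Let $\ell\in\{2,L+1\}$. Consider $\ell$ executions with distinct messages and the same view at $r$, each typical for its own state sequence. A subscript $w$ refers to execution $w$ and its state sequence, and $a^t_w(v)$ is the round-$t$ label of $v$ in it. Define
\begin{align*}
E_t&\triangleq\{(w,w',v):a^t_{w'}(v)=a^t_w(v)\},\\
E'_t&\triangleq\{(w,w',v):a^t_{w'}(v)\in F^t_w\}.
\end{align*}
A label determines its predecessor, and $F^t_w$ contains the predecessors of $F^{t+1}_w$. So both sets shrink as $t$ grows. They are disjoint by (T1), so $|E_t|+|E'_t|\le\ell^2N$. Therefore $E_t=E_{t+1}$ and $E'_t=E'_{t+1}$ for some $t<T$. Fix this $t$.

Let $A_w$ be the set of round-$(t+1)$ labels of execution $w$. Let $Z=\bigcup_wA_w$ and $B_w=Z\cap F^{t+1}_w$. By (T1), this is a skeleton. By the choice of $t$, the map $z\mapsto z^-$ is injective on $Z$, and $z\in B_w$ if and only if $z^-\in F^t_w$.

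In round $t$, put $\iota_z=\phi(z^-)$ and $o_z=o[z]$. Then $\iota_Z$ is uniform. Let $\Gamma$ be the conditional distribution of $o_Z$ given $\iota_Z$. Let $P_w$ be that of $(\sigma^t_w,o_{B_w})$ given $\iota_{B_w}$.

The triple $(\iota_{B_w},\sigma^t_w,o_{B_w})$ is a function of $(\xi^t_w,\phi_{F^t_w})$. Apply (\ref{pin}) to $G=\{z^-:z\in Z\setminus B_w\}$. By Pinsker's inequality, the distribution of $(\iota_Z,\sigma^t_w,o_{B_w})$ is within $\delta$ of that given by a uniform $\iota_Z$ followed by $P_w$. By (T2), replacing $o_{A_w}$ by a draw from $W_{\sigma^t_w}(\cdot|\iota_{A_w})$ changes the distribution of $(\iota_Z,\sigma^t_w,o_{B_w},o_{A_w})$ by at most $\delta$. So the defect is at most $2\delta$, and the skeleton is the skeleton of a cover.

\emph{Wrapping up:} No cover has $L+1$ worlds, so $|\mathcal L|\le L$ always. Also, $m\in\mathcal L$ whenever the actual execution is typical.

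Next, every cover with two worlds has $z_2(s)\in B_1$. To see this, run on it the architecture just constructed, with $M=4L$ and $\epsilon=1/2$. By Lemma \ref{run}(a), the list contains the message of $z_2(s)$ with probability at least $1/2$. If $z_2(s)\notin B_1$, Lemma \ref{run}(c) would make this probability at most $1/4$.

Return to general $M$ and $\epsilon$. Suppose that the actual execution is typical and that $m'\ne m$ is listed. Take the actual execution as execution $1$ and a witness for $m'$ as execution $2$. Their skeleton is that of a cover, so $z_2(s)\in B_1\subseteq F^{t+1}_1$. Passing to predecessors gives $m'\in F$. This proves (\ref{sealed}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{floor}]
For (a), take a cover with $\ell$ worlds and $\rho(\ell)>D$, and run the architectures on it. If the excess-distortion probability vanished, one reproduction would be within $kD$ of $\ell$ independent source strings with probability tending to $1$. This contradicts Lemma \ref{centre}(a).

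For (b), a constant reproduction suffices if $\Lambda=\infty$. Let $\Lambda$ be finite, and choose $\gamma>0$ with $\rho(\Lambda)+\gamma<D$.

\emph{A keyed code:} Theorem \ref{list}(b), with $L=\Lambda$, $M=4\Lambda$ and $\epsilon=1/2$, gives a finite point-to-point arbitrarily varying channel from messages to lists. No mixture of its states makes the output independent of a uniform input. The random-code capacity of such a channel is the maximum over input distributions of the minimum over state mixtures of the mutual information \cite{BBT}, and is therefore positive. So a string in $\mathcal X^k$ can be sent in $\kappa_0k$ uses with maximal error probability $\epsilon_k\to0$, using a finite-valued key $\theta$ which $r$ needs only for decoding.

\emph{Encoding and decoding:} Give $\mathcal X$ the structure of a cyclic group. User $s$ draws $\theta$ and an independent uniform pad $U\in\mathcal X^k$. It sends $(\theta,U)$ once, by Theorem \ref{list}(b) with $\epsilon=1/k$. Then, for each source block $X^k$, it sends $X^k+U$ with key $\theta$. User $r$ decodes each block under every listed pair, subtracts the listed pad, and applies $g_k$ to the resulting set.

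\emph{Error analysis:} Fix a state sequence and one block. The outputs in that block are independent of its source string, because $(X^k+U,\theta)$ is. Hence so are the strings decoded under the at most $c$ pairs in $F$. Apply Lemma \ref{centre}(b) to each subset of $F$ of size at most $\Lambda-1$. The block has distortion above $\rho(\Lambda)+\gamma$ with probability at most
\[
\epsilon'_k\triangleq1/k+\epsilon_k+2^c\eta_k,
\]
which tends to $0$ because $c$ does not depend on $k$. By Markov's inequality, the fraction of such blocks exceeds $\sqrt{\epsilon'_k}$ with probability at most $\sqrt{\epsilon'_k}$. Let $k\to\infty$ so slowly with the source length that the transmission of $(\theta,U)$ and a last incomplete block are negligible. This proves (b) with $\kappa=\kappa_0+1$.
\end{IEEEproof}

\subsection{Recapitulation for Part I}

One number $\Lambda(s,r)$ gives the least list size and, with bandwidth expansion, the least distortion of every i.i.d.\ source. For the uniform binary source, for example, the infimum of the attainable Hamming distortions is never strictly between $0$ and $1/4$, nor strictly between $1/4$ and $5/16$, whatever the medium.

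\section{Part II: a black-box medium}

\subsection{Introduction to, and contribution of Part II}

Part II returns to the setting of \cite[Theorem II.1]{AMS}, where nothing is known about the medium except the distortions it delivers. With random codes, the pairs of users can be treated one at a time. Without them, this is no longer so: what one pair can do depends on the guarantees given to other pairs.

The closest earlier result is in \cite{KK}. There, an arbitrarily varying link is shown to be equivalent to a bit pipe if it is non-symmetrizable or if the rest of the network can reliably supply its ends with a key. Part II gives exact list sizes and distortions also when every link is symmetrizable and no key can be agreed.

\subsection{Notation and definitions for Part II}

A \emph{guarantee} consists of a set $\mathcal E$ of ordered pairs of distinct users, called \emph{links}, and for each link $e$ an i.i.d.\ source $X_e$, a distortion function $d_e$ and a number $D_e$. The sources are independent. It is assumed that $\rho_e(1)\le D_e<\rho_e(\infty)$, which says that the rate-distortion function $R_{X_e}(D_e)$ is finite and positive.

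A medium \emph{meets} the guarantee if some sequence of architectures, with one use per source letter, simultaneously delivers $X_e$ from $u$ to $v$ within $D_e$ for all $e=(u,v)\in\mathcal E$.

The \emph{multiplicity} of a link is
\[
L_e\triangleq\max\{\ell:\rho_e(\ell)\le D_e\}.
\]
The guarantee is \emph{generic} if $\rho_e(L_e)<D_e$ for all $e$. This excludes countably many values of each $D_e$.

Let $V_r$ consist of $r$ and all users with a directed path of links to $r$. For $s\in V_r\setminus\{r\}$, a \emph{nested system of order $\ell$} is a family of partitions $\Pi_v$, $v\in V_r$, of a set of $\ell$ points, such that:
\begin{itemize}
\item $\Pi_s$ consists of singletons, and $\Pi_r$ has one block;
\item for each link $e=(u,v)$ with $v\in V_r$, every block of $\Pi_v$ is a union of at most $L_e$ blocks of $\Pi_u$.
\end{itemize}
Let $\lambda(s,r)$ be the largest order of a nested system. It is at most the product of the multiplicities along a path from $s$ to $r$. Deleting points shows that all smaller orders occur. Put $\lambda(s,r)=\infty$ if $s\notin V_r$.

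\subsection{What a distortion guarantee implies without random codes}

\begin{theorem}[Exact list sizes for a black box]\label{box}
(a) Every medium which meets a guarantee has $\Lambda(s,r)\le\lambda(s,r)$ for all $s\ne r$. Over such a medium, any rates $R_e<R_{X_e}(D_e)$ are simultaneously achievable with vanishing maximal error probability, with lists of size $\lambda(u,v)$ on the link $e=(u,v)$.

(b) Every generic guarantee is met by a medium which has $\Lambda(s,r)=\lambda(s,r)$ for all $s\ne r$.
\end{theorem}

\begin{IEEEproof}
\emph{From a cover to a nested system:} Let $s\in V_r$, and take a cover with $\ell$ worlds. Put $w$ and $w'$ in the same block of $\Pi_v$ when $z_w(v)=z_{w'}(v)$. Then $\Pi_s$ and $\Pi_r$ are as required.

Run on the cover the architectures which meet the guarantee. By Lemma \ref{run}(a), for each world $w$ and link $e=(u,v)$, the reproduction at $z_w(v)$ is within $D_e$ of the source at $z_w(u)$ with probability tending to $1$. Since $D_e<\rho_e(\infty)$, Lemma \ref{centre}(a) shows that, at large block-lengths,
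\begin{equation}\label{dep}
\text{the view of $z_w(v)$ depends on the data of $z_w(u)$.}
\end{equation}

Fix $w,w'$. By (\ref{dep}) and Lemma \ref{run}(c), if $z_w(v)$ lies in $A_{w'}\cup B_{w'}$, so does $z_w(u)$. Now $z_w(r)\in A_{w'}$. Induction backwards along links gives $z_w(v)\in A_{w'}\cup B_{w'}$ for every $v\in V_r$.

Let $e=(u,v)$ with $v\in V_r$, and suppose that $z_w(u)=z_{w'}(u)$. Then (\ref{dep}) and Lemma \ref{run}(b) exclude $z_w(v)\in B_{w'}$. Hence $z_w(v)=z_{w'}(v)$. Thus $\Pi_u$ refines $\Pi_v$.

If a block of $\Pi_v$ contained $L_e+1$ blocks of $\Pi_u$, one reproduction would be within $D_e<\rho_e(L_e+1)$ of $L_e+1$ independent sources with probability tending to $1$. This contradicts Lemma \ref{centre}(a). So the partitions form a nested system, and $\ell\le\lambda(s,r)$.

\emph{Rates:} Choose $R_e<R'_e<R_{X_e}(D_e)$. The following is established in the proof of \cite[Theorem II.1]{AMS}. Give each link an independent codebook of $Q_e=2^{\lfloor nR'_e\rfloor}$ i.i.d.\ $X_e$ words, and feed codewords to the given architecture in place of the sources. Then each receiver, from its reproduction and its codebook, decodes with error probability at most $\delta_n\to0$. The error is averaged over codebooks, and the bound is uniform over messages and state sequences.

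Let each sender draw its codebook privately and deliver it by Theorem \ref{list}(b), in a list of size at most $\lambda(u,v)$, with error probability at most $1/n$. Use the codebooks for $J$ blocks. On link $e$, use an outer code of length $J$ over $[Q_e]$ with minimum distance greater than $2\sqrt{\delta_n}J$. The greedy construction gives at least $2^{-J}Q_e^{(1-2\sqrt{\delta_n})J}$ words. The receiver decodes once under each listed codebook.

By Markov's inequality, the true codebook gives more than $\sqrt{\delta_n}J$ wrong blocks with probability at most $\sqrt{\delta_n}$. The cost of sending the codebooks does not depend on $J$. Letting $J\to\infty$ and then $n\to\infty$ proves (a).

\emph{An extremal medium:} Take one separate channel for each link $e$. Its input is a string $x\in\mathcal X_e^k$, its state is a set $G$ of at most $L_e-1$ such strings, and its output is $G\cup\{x\}$. The state of the medium is the tuple of these sets.

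Send source blocks uncoded, and apply $g_k$ at the receiver. By genericity and Lemma \ref{centre}(b), for a large fixed $k$, the expected distortion per letter is less than $D_e$ in every state. Blocks are independent given the states. By Chebyshev's inequality, the medium meets the guarantee.

\emph{From a nested system to a cover:} Take a nested system on $[\ell]$. If $s\notin V_r$, take instead any $\ell$ and one-block partitions for all $v\in V_r$. In both cases, let $\Pi_v$ consist of singletons for $v\notin V_r$.

The copies of $v$ are the pairs $(v,C)$ with $C\in\Pi_v$. Let $A_w$ consist of the copies with $w\in C$. Let $B_w$ consist of the other copies of users in $V_r$. Define $\Gamma$ on each link $e=(u,v)$ as follows.
\begin{itemize}
\item If $v\in V_r$, the copy $(v,C)$ receives the set of inputs on $e$ of the copies $(u,C')$ with $C'\subseteq C$.
\item If $v\notin V_r$, the copy $z_w(v)$ receives the singleton containing the input on $e$ of $z_w(u)$.
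\end{itemize}
A copy in $B_w$ hears only copies in $B_w$. On the link $e$, the copy $z_w(v)$ hears $z_w(u)$ and at most $L_e-1$ copies in $B_w$, whose inputs form a permitted state. So (\ref{cover}) holds, and $\Lambda(s,r)\ge\lambda(s,r)$. Together with (a), this proves (b).
\end{IEEEproof}

Theorems \ref{floor} and \ref{box} give the following.

\begin{corollary}[Exact threshold for layering]\label{layer}
Fix a generic guarantee, users $s\ne r$, and an i.i.d.\ source $X'$ with distortion function $d'$. If $D'>\rho'(\lambda(s,r))$, every medium which meets the guarantee delivers $X'$ from $s$ to $r$ within $D'$, at some finite bandwidth ratio. If $D'<\rho'(\lambda(s,r))$, some medium which meets the guarantee fails to do so at every bandwidth ratio.
\end{corollary}

\subsection{Discussion: the invariant which governs layering}

For a single link, $\lambda$ is its multiplicity. So, with bandwidth expansion allowed, one generic guarantee $(X,d,D)$ implies another $(X',d',D')$ if and only if their multiplicities satisfy $L\le L'$. With random codes, every guarantee of positive rate implies every other in this sense. The multiplicity is thus a complete invariant, in the present model, of the kind suggested in \cite{ASM}.

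The list sizes and distortions can be attained without looking inside the box. Suppose that the excess-distortion probabilities at block-length $n$ are at most $\omega_n\to0$. The kernels from $\prod_e\mathcal X_e^n$ to $\prod_e\mathcal Y_e^n$ with this property form a polytope. With its vertices as states, the polytope is a medium. It meets the guarantee with distortions $D_e+\omega_n\max d_e+1/n$, and these have the same multiplicities for large $n$. An architecture for this one medium works for every box in the polytope. This includes the general compound media of \cite{AMS}, provided that the modems share no randomness and the box can be called repeatedly with independent noise.

\subsection{Recapitulation for Part II}

The rates of the multi-user separation theorem survive without random codes, with lists of size $\lambda$. For generic guarantees, neither the list sizes nor the resulting distortions can be lowered.

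\section{Part III: Is there a formula for the list size?}

\subsection{Introduction to, and contribution of Part III}

Multiplicities multiply along a chain of relays, which suggests that $\lambda$ is a shortest-path quantity. Part III shows that this is so when the multiplicities are powers of one integer. In general, a network can also add multiplicities, and $\lambda$ is NP-hard to compute. The reduction encodes subset sums in congruences, an idea used in \cite{MA}.

\subsection{Notation and definitions for Part III}

For $s\in V_r$, consider walks from $s$ to $r$ inside $V_r$ which may cross links in either direction. The cost of a walk is the product of the multiplicities of the links crossed forwards. Links crossed backwards are free. Let $\Delta(s,r)$ be the least cost, with $\Delta(r,r)=1$.

For the uniform ternary source with Hamming distortion, $\rho(2)=9/27$, $\rho(3)=10/27$ and $\rho(4)=11/27$. So the distortions $0.35$ and $0.38$ give generic links of multiplicities $2$ and $3$.

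\subsection{Shortest paths and hardness}

\begin{theorem}[Computing the list size]\label{hard}
(a) For $s\in V_r\setminus\{r\}$, $\lambda(s,r)\le\Delta(s,r)$. Equality holds if all multiplicities are powers of one integer. In all cases, $\lambda(s,r)=1$ if and only if $\Delta(s,r)=1$.

(b) Deciding whether $\lambda(s,r)\ge\ell$, with $\ell$ given in binary, is NP-hard. This holds even when the links form an acyclic graph and every multiplicity is $2$ or $3$.
\end{theorem}

\begin{IEEEproof}
\emph{Shortest paths:} In a nested system, each link $e=(u,v)$ inside $V_r$ has $|\Pi_v|\le|\Pi_u|\le L_e|\Pi_v|$. Following a walk gives $\lambda\le\Delta$.

Write $\Delta_v=\Delta(v,r)$. Then also $\Delta_v\le\Delta_u\le L_e\Delta_v$. If all multiplicities are powers of $b\ge2$, write $\Delta_v=b^{j_v}$. Take as points the words of length $j_s$ over $[b]$, and let $\Pi_v$ group them by their first $\min(j_v,j_s)$ letters. This is a nested system of order $\Delta_s$.

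For arbitrary multiplicities with $\Delta_s>1$, take two points, and separate them in $\Pi_v$ exactly when $\Delta_v>1$. This is a nested system of order $2$. Part (a) follows.

\emph{Substitution:} A \emph{gadget} is an acyclic network with terminals $u,v$ in which every user lies on a directed path from $u$ to $v$. Its value is its own $\lambda(u,v)$. Replacing a link of multiplicity $L$ by a gadget of value $L$ does not change which pairs $(\Pi_u,\Pi_v)$ are allowed. Indeed, all partitions in the gadget lie between $\Pi_u$ and $\Pi_v$. Within each block of $\Pi_v$, separately, they form a nested system whose points are the blocks of $\Pi_u$. Such a system exists exactly when there are at most $L$ points.

\emph{Addition:} A path of $j$ links of multiplicity $2$ has value $2^j$. For $k\le m\le2k$, consider the gadget with links
\begin{equation}\label{bridge}
u\xrightarrow{2}a,\quad u\xrightarrow{3}b,\quad a\xrightarrow{2}b,\quad a\xrightarrow{m}v,\quad b\xrightarrow{k}v.
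\end{equation}
A block of $\Pi_b$ made of $j$ blocks of $\Pi_a$ has at most $\min(2j,3)\le j+1$ points. Summing over blocks, the value is at most $m+k$. This is attained if $\Pi_b$ has $m-k$ blocks which $\Pi_a$ splits into a pair and a singleton, and $2k-m$ blocks which are unsplit pairs.

Every $L\ge4$ can be written as $2^j+(L-2^j)$ with both terms in $[L/3,2L/3]$. Both terms are at least $2$, and their ratio is at most $2$. By recursion, every $L\ge2$ is the value of a gadget with $O(\log^2L)$ links of multiplicities $2$ and $3$, constructible in polynomial time. So it suffices to prove (b) with arbitrary multiplicities, at least $2$, given in binary.

\emph{The numbers:} Given positive integers $h_1,\ldots,h_n$ with sum $2H$, it is NP-hard to decide whether $h(I)\triangleq\sum_{i\in I}h_i$ equals $H$ for some $I\subseteq[n]$ \cite{Karp}.

Let $p_i$ be the least power of the $i$th prime which is at least $8nH$, and let $P=\prod_ip_i$. One of $\lceil p_ih_i/(4H)\rceil$ and its successor is coprime to $p_i$; call it $a_i$. Put $t(I)=\sum_{i\in I}a_iP/p_i$ and $t=t([n])$. Since $0\le a_i/p_i-h_i/(4H)<2/p_i$,
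\[
\frac{h(I)}{4H}\le\frac{t(I)}P<\frac{h(I)+1}{4H}.
\]
In particular, $P/2\le t<P$. If $B$ is the largest integer less than $P(H+1)/(4H)$, then
\begin{equation}\label{threshold}
t(I)\le B\iff h(I)\le H.
\end{equation}
Modulo $p_i$, $t(I)$ is congruent to $t$ if $i\in I$ and to $0$ otherwise. By the Chinese remainder theorem, the $t(I)$ are exactly the integers in $[0,P)$ which are congruent to $0$ or $t$ modulo every $p_i$.

The number $t$ is coprime to $P$. Choose $q\in(P,2P]$ with $qt\equiv-1\pmod P$, and put $\ell=qt$.

\emph{The network:} The users are $s,r,b,v_0,\ldots,v_n$. The links are
\begin{gather*}
s\xrightarrow{q}v_0\xrightarrow{t}r,\qquad v_0\xrightarrow{B}b\xrightarrow{2}r,\\
s\xrightarrow{p_i}v_i\xrightarrow{(\ell+1)/p_i}r,\qquad v_i\xrightarrow{\ell}b\qquad(i\in[n]).
\end{gather*}
All multiplicities are at least $2$ and are computable in polynomial time.

Suppose that there is a nested system of order $\ell$. By counting, $\Pi_{v_0}$ has $t$ blocks of size $q$. For $i\ge1$, all blocks of $\Pi_{v_i}$ have size $p_i$, except one of size $p_i-1$. The partition $\Pi_b$ has at most two blocks. Their sizes are $qx$ and $q(t-x)$, where $0\le x,t-x\le B$. Since $\Pi_{v_i}$ refines $\Pi_b$, $qx$ is congruent to $0$ or $-1$ modulo $p_i$. So $x$ is congruent to $0$ or $t$. Hence $x=t(I)$ and $t-x=t([n]\setminus I)$ for some $I$. By (\ref{threshold}), $h(I)=H$.

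Conversely, let $h(I)=H$. Give $\Pi_b$ two blocks, of sizes $qt(I)$ and $qt([n]\setminus I)$. Cut them into pieces of size $q$ to form $\Pi_{v_0}$. Modulo $p_i$, one size is $0$ and the other is $-1$. So they can be cut into pieces of size $p_i$ and one piece of size $p_i-1$, to form $\Pi_{v_i}$. By (\ref{threshold}), this is a nested system of order $\ell$.
\end{IEEEproof}

\subsection{Discussion}

Theorems \ref{box} and \ref{hard}(a) say exactly when the rates of \cite[Theorem II.1]{AMS} need no random codes. For a generic guarantee, they are achievable with unique decoding over every medium which meets it if and only if $\Delta(u,v)=1$ for every link $(u,v)$. This holds, for example, when every link lies on a directed cycle, as in the telephony model of \cite{AMS} with independent voices. A related effect, with correlated observations in place of a return link, is in \cite{AC}.

Consider two links in tandem, each guaranteed to deliver a uniform binary source within Hamming distortion $0.26$. Each has multiplicity $3$. The exact end-to-end threshold for the same source is $\rho(9)=93/256$. Adding a link of any multiplicity from the last user to the first lowers the threshold to $0$.

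The gadget (\ref{bridge}) with $k=2$ and $m=3$ has $\lambda=5$ and $\Delta=6$. A chain of $j$ such gadgets has $\lambda=5^j$ and $\Delta=6^j$. So the shortest path does not give $\lambda$ even within a constant factor.

\subsection{Recapitulation for Part III}

Shortest paths always decide whether lists are needed. Finding their exact size is NP-hard, even for one ternary source and two distortion values.

\section{Recapitulation}

Without random codes, the bit pipes of \cite{AMS} become lists over arbitrarily varying media. Their exact size is $\Lambda$ for a known medium and $\lambda$ for a generic black box, and the same numbers determine the least distortions. The least distortion at a prescribed small bandwidth ratio, the boundary values $D=\rho(\ell)$, and media with cost constraints are not settled here.

\appendices

\section{Proof of Lemma \ref{centre}}\label{appcentre}

For (a), whatever $y^k$ is, its average distortion from the $\ell$ strings is at least
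\[
\sum_{t=1}^k\min_y\frac1\ell\sum_{j=1}^\ell d(X^k_j(t),y).
\]
The summands are i.i.d., bounded and of mean $\rho(\ell)$, so the law of large numbers gives the first assertion. For fixed $y^k$, $d^k(X^k,y^k)$ has mean at least $k\rho(\infty)$ and variance at most $k(\max d)^2$. Chebyshev's inequality gives the second.

For (b), choose $\tau>0$ with $L\tau\max d\le\gamma$. Call a member $x$ of a set of strings \emph{plausible} if its joint type with the other members is within $\tau$ of the product of $p_X$ and the joint type of those members.

For fixed $G$, each entry of the joint type of $(X^k,G)$ has variance at most $1/k$. Its mean is the corresponding entry of the product of $p_X$ and the type of $G$. There are at most $|\mathcal X|^L$ entries. So the joint type is within $\tau$ of that product, except with a probability $\eta_k\to0$ uniform in $G$. In that event $X^k$ is plausible in $G\cup\{X^k\}$; if $X^k\in G$, this follows by taking a marginal.

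Let $x_1,\ldots,x_j$ be the plausible members of a set. If $j=0$, define $g_k$ arbitrarily. Otherwise, let its letter at position $t$ be the first minimizer of $\sum_id(x_i(t),y)$ in a fixed order on $\mathcal Y$. This rule is symmetric in its $j$ arguments. Under the product distribution $p_X^{\,j}$, it therefore has expected distortion exactly $\rho(j)$ from each argument.

Removing one plausible string at a time shows that the joint type of $x_1,\ldots,x_j$ is within $j\tau$ of $p_X^{\,j}$. Hence each $x_i$ has distortion per letter at most $\rho(j)+j\tau\max d\le\rho(L)+\gamma$.

\section{Error analysis in the proof of Theorem \ref{list}}\label{apptypical}

Fix the message and the state sequence. The sets $F^t$ and the sequences $\xi^t$ are then fixed.

Each round-$t$ label contains a fresh uniform number from $[K]$, so it lies in $F^t$ with probability at most $c_1/K$. Choose $K>2NTc_1/\epsilon$. Then (T1) fails in some round with probability at most $\epsilon/2$.

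Condition on everything up to the formation of the round-$t$ labels. The outputs in different slots of round $t$ are then independent. The empirical frequency of each value of $(\phi,\xi^t,o)$ has the mean prescribed in (T2) and variance at most $1/J_t$. The number of such values is at most
\[
|\Phi_t|\,|\mathcal S|\,\beta^{c_{t+1}+N}.
\]
This bound depends on $M,K,J_1,\ldots,J_{t-1}$, but not on $J_t,\ldots,J_T$ or on the state sequence. By Chebyshev's inequality, $J_1,\ldots,J_T$ can be chosen, in this order, so that (T2) fails in each round with probability at most $\epsilon/(2T)$. The actual execution is thus typical with probability at least $1-\epsilon$.

\end{document}
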